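# A Short Convergence Proof for Accelerated Primal-Dual Projection Neurodynamic Approaches With Time Scaling

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhao, He, Zhou, and Huang introduced two accelerated primal-dual projection neurodynamic approaches for convex optimization with linear and set constraints. This paper gives one short proof of their convergence theorems. We assume that the problem has a primal-dual optimal pair and that the time scaling satisfies $t\dot\beta\le(\alpha-2)\beta$ with $\alpha\ge2$. Along every strong global solution that starts in the constraint set, the Lagrangian gap, the objective error and the constraint violation are then $O(1/(t^2\beta(t)))$. The proof consists of one energy identity, one relaxation equation for a shifted multiplier, and Fermat's rule. It covers proper lower semicontinuous convex objectives with arbitrary subgradients. One constant and one integral weight in the original statement are false as printed. We prove the corrected forms and give explicit examples showing that both corrections are needed.**

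***Index Terms*—Accelerated neurodynamic approach, linear and set constraints, nonsmooth convex optimization, projection operators, time scaling.**

## I. Introduction

Differential equations have become a standard means of understanding the accelerated gradient method of Nesterov [1]. Su *et al.* [2] identified its continuous limit, and Attouch *et al.* [3] showed that a time scaling $\beta(t)$ turns the rate $O(1/t^2)$ into $O(1/(t^2\beta(t)))$. For set constraints, Krichene *et al.* [4], [5] coupled mirror descent with averaging, and Zhao *et al.* [6] used projection operators. For linear constraints, accelerated primal-dual dynamics were developed by Zeng *et al.* [7], Boţ and Nguyen [8], He *et al.* [9], and Luo [10].

Zhao *et al.* treated both kinds of constraints, first with mirror maps [11] and then with projections and time scaling [12]. The two approaches of [12] are called APDPNA-S (smooth objective) and APDPNA-NS (nonsmooth objective). Their main convergence result is [12, Theorem 3], which is supplemented by [12, Corollary 1 and Theorem 4]. More recently, Chang and Mesbahi [13] derived related smooth flows from a variational principle. Ishii and Narushima [14] analyzed a nonsmooth flow without projection, and He [15] considered nonlinear inequality constraints.

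The proof in [12], which is the only one we know for these two approaches, surrounds a Lyapunov computation with four separate arguments. Viability comes from a separating hyperplane. The projection term is differentiated by a lemma from [6]. The fast feasibility rate comes from integration by parts and a lemma from [9], a route also taken in [15]. Finally, the nonsmooth case needs a second Lyapunov computation, with difference quotients and a specially chosen subgradient. We show that a single observation, namely that a derivative vanishes at a minimum, can replace all four.

The contributions are as follows.

1) We give a self-contained proof of the three results of [12] named above, subject to the corrections in 3). The Lyapunov computation takes three lines and is done once. Viability and the fast feasibility rate turn out to be the same invariance property, applied to the primal variable and to a shifted multiplier.

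2) Under the assumptions of [12], the same proof gives explicit objective and feasibility bounds for every admissible time scaling, not only for powers of $t$. It also shows that no rule for selecting subgradients is needed.

3) We correct the weights of the Lyapunov function in [12], whose initial value appears in the theorem, and an $\alpha^2$ that should read $\alpha$ in one integral. Both printed claims have counterexamples, and the corrected constant is optimal. No convergence rate is affected.

Section II contains the tools. Section III gives the proof and its relation to earlier arguments. Section IV presents the two examples, and Section V concludes.

## II. Preliminaries

### A. Subdifferential and Chain Rule

*Definition 1:* For a convex function $\varphi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ that is finite at $x$, the subdifferential $\partial\varphi(x)$ is the set of vectors $h$ such that $x$ minimizes $\varphi-\langle h,\cdot\rangle$. It is empty where $\varphi=+\infty$.

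A finite convex function on $\mathbb R^d$ has a subgradient at every point and is locally Lipschitz [16]. Its composition with a locally absolutely continuous curve is therefore locally absolutely continuous.

The next lemma is the pointwise step in the classical chain rule of Brezis [17, Lemma 3.3].

*Lemma 1:* Let $\varphi$ be convex. If a curve $x$ and the function $\varphi\circ x$ are both differentiable at an interior time $t$, then
$$\frac{d}{dt}\varphi(x(t))=\langle h,\dot x(t)\rangle\quad\text{for every }h\in\partial\varphi(x(t)).$$

*Proof:* The function $s\mapsto\varphi(x(s))-\langle h,x(s)\rangle$ has a minimum at $s=t$, so its derivative vanishes there. ■

It implies the familiar fact that a running average cannot leave a convex set (cf. [4], [5]).

*Lemma 2:* Let $C$ be closed and convex, and let $x$ be locally absolutely continuous with $x(t_0)\in C$. Suppose that $\dot x=k(t)(v(t)-x)$ almost everywhere, where $k(t)\ge0$ and $v(t)\in C$. Then $x(t)\in C$ for all $t\ge t_0$.

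*Proof:* Take $\varphi=\operatorname{dist}(\cdot,C)$ and $h\in\partial\varphi(x(t))$ in Lemma 1. Almost everywhere,
$$\frac{d}{dt}\varphi(x)=k\langle h,v-x\rangle\le k\big(\varphi(v)-\varphi(x)\big)\le0 .$$
Hence $\varphi(x(t))\le\varphi(x(t_0))=0$. ■

### B. Projection Operators

*Definition 2:* For a nonempty closed convex set $\Omega\subseteq\mathbb R^n$, the projection $p=P_\Omega(y)$ is the point of $\Omega$ nearest to $y$.

The projection is continuous and satisfies $\langle y-p,v-p\rangle\le0$ for all $v\in\Omega$. Expanding $\|y-v\|^2$ in the definition gives
$$\psi(y):=\max_{v\in\Omega}\Big\{\langle y,v\rangle-\tfrac12\|v\|^2\Big\}=\tfrac12\|y\|^2-\tfrac12\|y-p\|^2=\tfrac12\|p\|^2+\langle p,y-p\rangle .$$
Thus $\psi$ is a finite convex function, since it is a maximum of affine functions, and the affine function with slope $p$ attains the maximum at $y$. When $0\in\Omega$, we therefore have
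$$p\in\partial\psi(y),\qquad \langle p,y-p\rangle\ge0,\qquad \psi(y)\ge\tfrac12\|p\|^2. \tag{1}$$

## III. Convergence of the Accelerated Primal-Dual Projection Neurodynamic Approaches

The problem under study is
$$\min_{\xi\in\mathbb R^n} g(\xi)\quad\text{s.t. } B\xi=c,\ \xi\in\Omega. \tag{2}$$
Here $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex, $\Omega$ is nonempty, closed and convex, $B\in\mathbb R^{m\times n}$, and $c\in\mathbb R^m$. For $\mu\ge0$, put
$$L_\mu(\xi,\zeta)=g(\xi)+\langle\zeta,B\xi-c\rangle+\frac\mu2\|B\xi-c\|^2 .$$

As in [12], we assume that there is an optimal pair $(\xi^*,\zeta^*)$. We use only that $\xi^*\in\Omega$, $B\xi^*=c$, $g(\xi^*)<+\infty$, and
$$g(x)-g(\xi^*)+\langle\zeta^*,Bx-c\rangle\ge0,\quad\forall x\in\Omega. \tag{3}$$
Every Karush-Kuhn-Tucker pair has these properties. Define the gap function
$$G(x)=L_\mu(x,\zeta^*)-g(\xi^*).$$
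It equals $L_\mu(x,\zeta^*)-L_\mu(\xi^*,\zeta)$ for every $\zeta$, and (3) gives
$$G(x)\ge\frac\mu2\|Bx-c\|^2\ge0,\quad\forall x\in\Omega. \tag{4}$$

Throughout, $t_0>0$, $\alpha\ge2$, and $\beta:[t_0,+\infty)\to(0,+\infty)$ is continuously differentiable with
$$t\dot\beta(t)\le(\alpha-2)\beta(t). \tag{5}$$

### A. The Problem (2) With a Smooth Objective Function

For a differentiable convex function $g:\mathbb R^n\to\mathbb R$, the APDPNA-S of [12] is
$$\begin{cases}\dot\xi=\dfrac\alpha t\big(P_\Omega(y)-\xi\big)\\[2mm] \dot y=-\dfrac{t\beta}{\alpha}\Big(\nabla g(\xi)+\mu B^T(B\xi-c)+B^T\zeta+y-P_\Omega(y)\Big)-\dot\xi\\[2mm] \dot\zeta=t\beta\big(BP_\Omega(y)-c\big).\end{cases} \tag{6}$$

*Definition 3:* A strong global solution is a locally absolutely continuous triple $(\xi,y,\zeta)$ on $[t_0,+\infty)$ that satisfies the system almost everywhere and has $\xi(t_0)\in\Omega$.

Along such a solution, set
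$$E(t)=\frac{t^2\beta}{\alpha^2}G(\xi)+\frac12\Big(\|y-\xi^*\|^2-\|y-P_\Omega(y)\|^2\Big)+\frac12\|\xi-\xi^*\|^2+\frac1{2\alpha}\|\zeta-\zeta^*\|^2 \tag{7}$$
and $E_0=E(t_0)$.

*Theorem 1:* Under the assumptions above, every strong global solution of (6) satisfies $\xi(t)\in\Omega$ for all $t\ge t_0$, and the following hold.

i) The functions $\xi$, $P_\Omega(y)=\xi+\frac t\alpha\dot\xi$ and $\zeta$ are bounded:
$$\|\xi-\xi^*\|^2+\|P_\Omega(y)-\xi^*\|^2+\frac1\alpha\|\zeta-\zeta^*\|^2\le2E_0 .$$

ii) For all $t\ge t_0$,
$$L_\mu(\xi(t),\zeta^*)-L_\mu(\xi^*,\zeta(t))\le\frac{\alpha^2E_0}{t^2\beta(t)}$$
and, if $\mu>0$,
$$\|B\xi(t)-c\|\le\frac{\alpha\sqrt{2E_0/\mu}}{t\sqrt{\beta(t)}} .$$

iii) One has $\|\dot\xi(t)\|\le2\alpha\sqrt{E_0}/t$ and
$$\int_{t_0}^{+\infty}\left(\frac{t\big((\alpha-2)\beta-t\dot\beta\big)}{\alpha^2}\,G(\xi)+\frac{\mu t\beta}{2\alpha}\|B\xi-c\|^2+\frac t\alpha\|\dot\xi\|^2\right)dt\le E_0 ,$$
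where each of the three terms is nonnegative.

*Proof:* Lemma 2, applied to the first equation of (6), gives $\xi(t)\in\Omega$.

Translating $\xi$, $y$, $\Omega$ and the argument of $g$ by $\xi^*$, we may assume that $\xi^*=0$ and $c=0$. Write $f'=\frac t\alpha\dot f$ for any function $f$ of time, and put
$$a=\frac{t^2\beta}{\alpha^2},\qquad p=P_\Omega(y),\qquad\lambda=\zeta-\zeta^*,\qquad h=\nabla g(\xi)+B^T\zeta^*+\mu B^TB\xi .$$
Then (5) reads $a'\le a$, and (6) reads
$$\xi'=p-\xi,\qquad y'=-a(h+B^T\lambda+y-p)-\xi',\qquad\lambda'=\alpha aBp. \tag{8}$$
Moreover, $h\in\partial G(\xi)$, and the subgradient inequality $\langle\nabla g(\xi),\xi\rangle\ge g(\xi)-g(0)$ gives
$$\langle h,\xi\rangle\ge G(\xi)+\frac\mu2\|B\xi\|^2. \tag{9}$$

The function $E=aG(\xi)+\psi(y)+\frac12\|\xi\|^2+\frac1{2\alpha}\|\lambda\|^2$ is locally absolutely continuous. Almost everywhere,
$$\begin{aligned}E'&=a'G(\xi)+a\langle h,\xi'\rangle+\langle p,y'\rangle+\langle\xi,\xi'\rangle+\tfrac1\alpha\langle\lambda,\lambda'\rangle\\ &=a'G(\xi)-a\langle h,\xi\rangle-a\langle p,y-p\rangle-\|\xi'\|^2\\ &\le-(a-a')G(\xi)-\frac{\mu a}2\|B\xi\|^2-\|\xi'\|^2 .\end{aligned} \tag{10}$$
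The first line is Lemma 1. The second follows from (8), because the terms $a\langle h,p\rangle$ and $a\langle\lambda,Bp\rangle$ each occur once with each sign. The third uses (9) and (1).

By (4) and $a'\le a$, all three terms in the last line are nonpositive. Together with (1), this yields
$$0\le aG(\xi)+\tfrac12\|p\|^2+\tfrac12\|\xi\|^2+\tfrac1{2\alpha}\|\lambda\|^2\le E\le E_0 .$$
In view of (4), this proves i) and ii). It also gives $\frac t\alpha\|\dot\xi\|=\|p-\xi\|\le2\sqrt{E_0}$. Multiplying (10) by $\alpha/t$, integrating, and using $E\ge0$ proves the integral bound. ■

The objective and feasibility rates follow from a second use of Lemma 2.

*Corollary 1:* In the setting of Theorem 1, with any $\mu\ge0$, let
$$\rho=\max\left\{\sqrt{2\alpha E_0},\ \Big\|\zeta(t_0)-\zeta^*-\frac{t_0^2\beta(t_0)}\alpha\big(B\xi(t_0)-c\big)\Big\|\right\}.$$
Then, for all $t\ge t_0$,
$$\|B\xi(t)-c\|\le\frac{2\alpha\rho}{t^2\beta(t)},\qquad|g(\xi(t))-g(\xi^*)|\le\frac{\alpha^2E_0+2\alpha\rho\|\zeta^*\|}{t^2\beta(t)} .$$
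In particular, both quantities are $O(1/t^{\eta+2})$ when $\beta(t)=\theta t^\eta$ with $\theta>0$ and $\eta\le\alpha-2$.

*Proof:* Keep the notation of the last proof, and let $u=\lambda-\alpha aB\xi$. By (8),
$$u'=\alpha(a-a')B\xi=\Big(1-\frac{a'}a\Big)(\lambda-u). \tag{11}$$
The closed ball of radius $\rho$ about $0$ contains $u(t_0)$ and, by Theorem 1 i), every $\lambda(t)$. By Lemma 2 it contains every $u(t)$. Hence $\alpha a\|B\xi\|=\|\lambda-u\|\le2\rho$, which is the first bound. The second follows from the first and Theorem 1 ii), since (3) gives
$$0\le g(\xi)-g(0)+\langle\zeta^*,B\xi\rangle\le G(\xi).\qquad■$$

*Remark 1:* Theorem 1 is [12, Theorem 3] with two corrections.

First, the function $V$ in [12, (21)] has the weights $\frac1{2\alpha},\frac1{2\alpha},\frac12$ where (7) has $\frac12,\frac12,\frac1{2\alpha}$, and ii) is stated there with $V(t_0)$ in place of $E_0$. The same weights occur in [12, Theorem 4]. Since $E\le\alpha V$, the printed bounds become true when $V(t_0)$ is replaced by $\alpha V(t_0)$. Section IV-A shows that no smaller factor works.

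Second, the first integral in [12, Theorem 3 iii)] is printed with $(\alpha^2-2)\beta$ in place of $(\alpha-2)\beta$. This adds $(1-1/\alpha)t\beta G(\xi)$ to the integrand. If $t\dot\beta\le(\alpha-2-\delta)\beta$ for some $\delta>0$, then iii) shows that the extra term is integrable, so the printed claim holds. Under (5) alone it is false, as Section IV-B shows.

*Remark 2:* The energy (7) is that of [12] up to its weights, and $\psi$ is the mirror descent potential of [4] in the Euclidean case. The normalization $\xi'=p-\xi$ and the shifted multiplier come from Luo [10]. His flow corresponds to $a'=a$, so that $u$ is constant. Equation (11) is a differential form of the integration by parts in [9]. Reading it as a relaxation of $u$ toward $\lambda$ is what allows the viability lemma to replace the separate integral lemma.

### B. The Problem (2) With a Nonsmooth Objective Function

Now let $g$ be any proper lower semicontinuous convex function. Keep the first and third equations of (6), and replace the second by
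$$\dot y\in-\frac{t\beta}\alpha\Big(\partial g(\xi)+\mu B^T(B\xi-c)+B^T\zeta+y-P_\Omega(y)\Big)-\dot\xi. \tag{12}$$
The APDPNA-NS of [12] allows only those subgradients that maximize $\langle\cdot,\dot\xi\rangle$ over $\partial g(\xi)$, so each of its solutions satisfies (12). As in [12, Theorem 4], the next statement concerns a given solution and does not assert existence.

*Theorem 2:* Under the standing assumptions of this section, $g(\xi(t))$ is finite for all $t\ge t_0$ along every strong global solution of the system with (12), and all conclusions of Theorem 1 and Corollary 1 hold.

*Proof:* For almost every $t$, let $\gamma(t)\in\partial g(\xi(t))$ be the vector that realizes (12). The preceding proofs use only two facts about $g$: that $\nabla g(\xi)$ is a subgradient, and that $g\circ\xi$ is locally absolutely continuous. They therefore apply with $\gamma$ in place of $\nabla g(\xi)$ once the second fact is known. For finite $g$ it was noted in Section II-A, and nothing more is needed.

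If $g$ takes the value $+\infty$, we argue as in [17] with the Moreau envelopes
$$g_\varepsilon(x)=\min_z\Big\{g(z)+\frac{\|x-z\|^2}{2\varepsilon}\Big\}.$$
They are continuously differentiable, converge pointwise to $g$ as $\varepsilon\downarrow0$, and satisfy $\|\nabla g_\varepsilon(x)\|\le\|q\|$ for all $q\in\partial g(x)$ [17, Propositions 2.6 and 2.11]. Thus
$$|g_\varepsilon(\xi(t))-g_\varepsilon(\xi(s))|\le\int_s^t\|\gamma\|\,\|\dot\xi\|\,d\tau,\qquad t_0\le s\le t .$$
The integrand is locally integrable, because $\dot\xi$ is continuous and (12) expresses $\gamma$ through $\dot y$ and continuous functions. Since $g\circ\xi$ is finite almost everywhere, letting $\varepsilon\downarrow0$ shows that it is finite everywhere and obeys the same bound. Hence it is locally absolutely continuous. ■

*Remark 3:* By Lemma 1, at almost every time all elements of $\partial g(\xi)$ have the same inner product with $\dot\xi$. The selection rule of APDPNA-NS is therefore satisfied automatically, and the two inclusions have the same strong global solutions. The convex chain rule plays a similar role in [14] for a flow without projection.

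## IV. Explicit Examples

The following examples justify the corrections in Remark 1. In both, $n=m=1$, $t_0=1$, $c=0$ and $(\xi^*,\zeta^*)=(0,0)$.

### A. Quadratic Objective

Fix $\alpha\ge2$ and $\nu>0$. Let $\Omega=\mathbb R$, $B=0$, $g(x)=\frac12(\alpha^2+\nu^2)x^2$ and $\beta(t)=t^{-2}$. Then (5) holds and $a=\alpha^{-2}$. Substitution in (8) shows that
$$\xi(t)=t^{-\alpha}\sin(\nu\ln t),\qquad y(t)=\frac\nu\alpha t^{-\alpha}\cos(\nu\ln t),\qquad\zeta(t)=0$$
is a solution. It has $E_0=\nu^2/(2\alpha^2)=\alpha V(1)$. At $t=e^{\pi/(2\nu)}$,
$$\frac{aG(\xi(t))}{E_0}=\Big(1+\frac{\alpha^2}{\nu^2}\Big)e^{-\alpha\pi/\nu},$$
which tends to $1$ as $\nu\to+\infty$. Thus $E_0$ in the gap bound cannot be multiplied by any fixed factor smaller than $1$. In particular, the bound with $V(t_0)$ fails for every $\alpha\ge2$ when $\nu$ is large.

The same is true of the second bound in Theorem 1 ii). Keep the initial values, and take $g=0$, $B=\varepsilon>0$ and $\mu=(\alpha^2+\nu^2)/\varepsilon^2$. Then $G$, $E_0$ and $V(1)$ are unchanged, and the two bounds in ii) are equivalent. As $\varepsilon\to0$, the coefficients of the linear system (8) converge to those above. Its solution therefore converges to the solution above on compact intervals.

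### B. Linear Objective on a Half-Line

Let $\Omega=[0,+\infty)$, $B=0$, $g(x)=x$, $\alpha=2$ and $\beta=1$. Put
$$\xi(t)=t^{-2},\qquad y(t)=-1+\int_1^t2s^{-3}e^{(s^2-t^2)/4}\,ds,\qquad\zeta(t)=0 .$$
The integral is less than $1$, so $P_\Omega(y)=0$. Moreover, $\dot\xi=-2\xi/t$ and $\dot y=-\frac t2(1+y)-\dot\xi$, so this triple solves (6). The integrand printed in [12, Theorem 3 iii)] is
$$t\,\frac{\alpha^2\beta-2\beta-t\dot\beta}{\alpha^2}\,G(\xi)=\frac1{2t},$$
and its integral over $[1,+\infty)$ diverges.

## V. Conclusions

Given an optimal pair and the scaling condition (5), the convergence estimates for strong global solutions of APDPNA-S and APDPNA-NS follow from the two computations (10) and (11). Fermat's rule differentiates both the objective term and the projection term. It also yields the invariance lemma that gives viability and the fast feasibility rate. The proof recovers every convergence rate of [12], with explicit constants and without a subgradient selection rule. Existence of strong global solutions for nonsmooth objectives is a separate question that is not addressed here.
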